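\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Dynamic PET from Finitely Many Fixed Views under Flow Conditions: Unique Parameter Identification in a PDE Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the identifiability of the transport-reaction-diffusion model that Reips, Burger and Engbers proposed for perfusion imaging. We consider a scanner that records projections in finitely many fixed directions. Such data determine no frame of the activity on its own, and they do not determine the parameters of a voxelwise kinetic model.

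We prove that they do determine all fifteen coefficient functions of the flow model inside an organ, given their values outside. For every smooth parameter vector with positive rates and distinct diffusivities, six directions and finitely many injections suffice. The uniqueness is global and requires no genericity, smallness or analyticity of the coefficients. Under a geometric condition and with nineteen directions, three injections suffice, and one suffices if the velocities are known.
\end{abstract}

\section{Introduction}

Dynamic positron emission tomography (PET) follows a radioactive tracer over time in order to measure quantities such as myocardial perfusion. The usual kinetic models are ordinary differential equations that treat each voxel in isolation. Reips, Burger and Engbers \cite{RBE} replaced them by three coupled parabolic equations for arteries, tissue and veins, with fifteen space-dependent coefficients (cf.\ \cite{Sourbron} for related models in MRI). They proposed to fit these coefficients directly to the projection data, expecting the time dependence to make the problem overdetermined. They left unique identifiability as an open question.

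We show that the overdetermination is strong enough to allow almost all of the sinogram to be discarded. The \emph{view} of the activity $u$ in the direction of a unit vector $\theta$ is
\begin{equation}\label{view}
K_\theta u(y,t)=\int_\R u(y+s\theta,t)\,ds,\qquad y\in\theta^\perp,\quad 0<t<t_0 .
\end{equation}
At a fixed time, finitely many views have an infinite-dimensional kernel \cite{SSW}, so reconstruction frame by frame is impossible. A voxelwise kinetic model does not restore uniqueness (Section 5.1). In the flow model, however, six fixed views determine all diffusivities, velocities and exchange rates (Theorem \ref{six}). With nineteen views and a geometric condition, three injections are enough (Theorem \ref{three}).

Identifiability is well studied for ODE compartment models with given tissue curves (cf.\ \cite{DGV,HMS}). For spatiotemporal perfusion models it was examined on one-dimensional systems in \cite{Shalom}. Carleman estimates recover coefficients of parabolic systems from interior values of one component \cite{BCGY}. These works take concentrations as data. For spatially averaged observations, Kaltenbacher \cite{Kalt} proves linearized uniqueness on certain subspaces and notes that diffusion enlarges them. Motion models are used to compensate for missing angles in the variational method of \cite{BDF} and, for Gaussian mixtures, in \cite{BOY}. We know of no earlier global uniqueness theorem for the coefficients of such a system from finitely many views.

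The mechanism is as follows. The Laplace transform links the model to a wave system, in which each injection sends a front through the organ. A line transversal to the front meets it in one point, so time can stand in for depth. There are three obstacles: exchange conserves the observed sum of concentrations, scattered waves spoil each view at some frequencies, and perturbations that are constant along the front look alike in all views. We show that the views sample a rational symbol of bounded degree. Enough samples, or divided differences when the samples coincide, give an elliptic system for the coefficients.

Several ingredients are classical. The passage to a wave equation goes back to Reznitskaya (cf.\ \cite{LRS}), and progressing waves are treated in \cite{CH}. Exponential weights for coefficient problems originate in \cite{BK} and are combined with wave fronts in \cite{RS,MS}. Arguing at a point of first contact with the support is standard for ray transforms \cite{BQ,UV}, and ellipticity through redundant measurements is familiar from hybrid imaging \cite{Bal}.

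Section 2 describes the model and its leading front. Section 3 formulates the inverse problem and states the results, which are proved in Section 4. Section 5 gives examples of non-uniqueness.

\section{The Three-Component Model and its Leading Front}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain. We index the compartments modulo $3$ in the cyclic order artery, tissue, vein. The model of \cite{RBE} is
\begin{equation}\label{model}
\begin{split}
&\partial_tC=LC-k_0C,\qquad
(LC)_i=\nabla\cdot(D_i\nabla C_i+V_iC_i)-k_iC_i+k_{i-1}C_{i-1},\\
&(D_i\nabla C_i+V_iC_i)\cdot{\bf n}=\beta_iC_i\quad\text{on }\partial\Omega .
\end{split}
\end{equation}
Here $i\in\{1,2,3\}$, and $i-1$ means $3$ when $i=1$. The constant decay rate $k_0$ and the stationary outflow coefficients $\beta_i\in L^\infty(\partial\Omega)$ are known, and there is no prescribed inflow of tracer. The activity is $u=C_1+C_2+C_3$, extended by zero outside $\Omega$.

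A \emph{bolus} is an open set $B\Subset\Omega$ with smooth boundary. It defines the initial value $C^0=1_Be_\iota$, where $\iota$ is the arterial index. The parameters $p=(D_i,V_i,k_i)_{i=1}^3$ belong to
\[
\mathcal D=\{p\in C^\infty(\overline\Omega)^{15}:\ d_{\min}\le D_i\le d_{\max},\ k_i\ge0\},
\]
where $0<d_{\min}<d_{\max}$ are arbitrary but fixed. We put $\Lambda=\sqrt{d_{\max}/d_{\min}}$.

Throughout, the diffusivities of the true parameter $p$ are \emph{pairwise distinct at every point of $\overline\Omega$}. Since \eqref{model} is invariant under cyclic relabelling, we may assume that $D_1$ is the largest. We write $\dist$ for the length distance on $\overline\Omega$ in the metric $D_1^{-1}|dx|^2$.

\subsection{The Associated Wave System}

The operator $L$ is the sum of a self-adjoint Robin operator and a bounded map $H^1\to L^2$. Hence it generates an analytic semigroup, and the Cauchy problem for $\partial_\tau^2-L$ is well posed in $H^1\times L^2$ with exponential bounds. By the energy method, waves travel at most at unit speed with respect to $\dist$. For any parameter in $\mathcal D$ their Euclidean speed is at most $\sqrt{d_{\max}}$.

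Let $h_j(r)=r_+^j/j!$, with $h_0$ the Heaviside function, and define $w$ by
\[
(\partial_\tau^2-L)w=h_2(\tau)C^0,\qquad w=0\quad\text{for }\tau<0 .
\]
Then $w$ is continuous in $\tau$ with values in $H^2_{loc}(\Omega)^3$. It is supported in $\{\tau\ge T(x)\}$, where $T=\dist(\cdot,B)$ is the \emph{arrival function} of the bolus.

Let $\tilde p\in\mathcal D$ agree with $p$ near $\partial\Omega$. We write $q=p-\tilde p$, with components
\[
q_i=(\alpha_i,b_i,\kappa_i)=(D_i-\tilde D_i,\ V_i-\tilde V_i,\ k_i-\tilde k_i).
\]
With $P=\partial_\tau^2-\tilde L$, the difference $v=w-\tilde w$ is the finite energy solution of
\begin{equation}\label{diff}
Pv=f:=\sum_{i=1}^3\Big(\nabla\cdot(\alpha_i\nabla w_i+b_iw_i)\,e_i+\kappa_iw_i\,(e_{i+1}-e_i)\Big)
\end{equation}
that vanishes for $\tau<0$. We put $U=v_1+v_2+v_3$.

\begin{lemma}\label{transfer}
If $K_\theta u=K_\theta\tilde u$ for $0<t<t_0$, then $K_\theta U(\cdot,\tau)=0$ for all $\tau$.
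\end{lemma}
\begin{proof}
The map $K_\theta$ is bounded on $L^2(\Omega)$, so by analyticity the equality holds for all $t>0$. For large $\sigma$,
\[
\int_0^\infty e^{-\sigma\tau}w\,d\tau=\sigma^{-3}(\sigma^2-L)^{-1}C^0
=\sigma^{-3}\int_0^\infty e^{-\sigma^2t}e^{k_0t}C\,dt ,
\]
and likewise for $\tilde w$. Hence the Laplace transform of $K_\theta U$ vanishes.
\end{proof}

\subsection{Structure of the Leading Front}

\begin{defi}
A bolus $B$ is \emph{regular} at $x\in\Omega\setminus\overline B$ if there is only one shortest path from $\overline B$ to $x$, this path stays in $\Omega$, and $x$ is not a focal point of $\partial B$ along it.
\end{defi}

In this case $T$ is smooth near $x$ and $D_1|\nabla T|^2=1$. The next lemma says that the fastest front is present in all three compartments and gains two derivatives with each exchange. Its proof is given in the appendix.

\begin{lemma}\label{front}
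Let $B$ be regular at $x_1$. Assume that all rates are positive or that $\iota=1$. Then, near $(x_1,T(x_1))$,
\[
w_i=a_i(x,\tau)\,h_{\ell_i}(\tau-T(x)),\qquad \ell_i=\ell_1+2(i-1),\quad i=1,2,3,
\]
where the $a_i$ are smooth and $\ell_1\in\{4,6,8\}$ depends only on $\iota$. On $\{\tau=T(x)\}$,
\begin{equation}\label{ratios}
a_1\ne0,\qquad a_2=\frac{k_1\,a_1}{1-D_2/D_1},\qquad a_3=\frac{k_2\,a_2}{1-D_3/D_1}.
\end{equation}
\end{lemma}

\section{The Inverse Problem with Finitely Many Views}

Let the compact set $\mathcal O\subset\Omega$ represent the organ. A \emph{competitor} is any $\tilde p\in\mathcal D$ with $\tilde p=p$ outside $\mathcal O$. It need not be close to $p$, its diffusivities may coincide, and its rates may vanish. We consider three problems:
\begin{itemize}
\item[(P1)] The rates of $p$ are positive, and all fifteen coefficients are unknown.
\item[(P2)] The rates of $p$ are positive, and competitors satisfy $\tilde V_i=V_i$.
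\item[(P3)] Only the perfusion is unknown, and it may vanish on arbitrary subsets. Precisely, $\iota=1$, competitors have the same $D_i$, $V_i$ and $k_3$ as $p$, and $k_2=\varkappa k_1$, $\tilde k_2=\varkappa\tilde k_1$ for a given smooth function $\varkappa$.
\end{itemize}
An \emph{experiment} consists of boluses $B_1,\dots,B_M$ with closures disjoint from $\mathcal O$, and unit vectors $\theta_1,\dots,\theta_N$. Its data are the $N$ views \eqref{view} of each of the $M$ activities, for an arbitrary $t_0>0$. It \emph{determines} $p$ if no other competitor has the same data.

\begin{thm}\label{six}
Consider {\rm(P1)}. Let $\theta_1,\dots,\theta_6$ be any directions of which no three are coplanar, and let $\mathcal O'\Subset\Omega$ be an open neighbourhood of $\mathcal O$. There is $\varepsilon>0$ with the following property. If the boluses are finitely many $\dist$-balls of radius at most $\varepsilon$ whose centres are $\varepsilon$-dense in $\mathcal O'\setminus\mathcal O$, then the experiment determines $p$.
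\end{thm}

This theorem makes no assumption about caustics, trapped rays or convexity. With such an assumption the number of boluses becomes explicit. We call directions \emph{in general position} if no three are coplanar and if, for any three disjoint pairs of them, the three cross products are not coplanar. Almost every choice of directions has this property.

\begin{thm}\label{three}
Let $\theta_1,\dots,\theta_{19}$ be in general position, and let $\mathcal Q\Subset\Omega$ be an open convex set containing $\mathcal O$. Assume that the boluses are regular on $\overline{\mathcal Q}$ and that, for some $\gamma>0$ and all $l,m,m'$,
\begin{equation}\label{geom}
\theta_l\cdot\nabla T_m\ge\gamma,\qquad|\nabla T_m-\nabla T_{m'}|<\frac{\gamma}{3\Lambda}\qquad\text{on }\overline{\mathcal Q}.
\end{equation}
\begin{itemize}
\item[(a)] In {\rm(P1)}, three boluses determine $p$ if $\nabla T_1,\nabla T_2,\nabla T_3$ are linearly independent at every point of $\mathcal O$.
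\item[(b)] In {\rm(P2)} and {\rm(P3)}, one bolus determines $p$.
\end{itemize}
\end{thm}

For example, let $\Omega$ be convex and $D_1$ constant, with the other fourteen coefficients variable. Take a plane that meets $\Omega$ and misses $\overline{\mathcal Q}$. The hypotheses hold for three small balls centred at nearby non-collinear points of this plane, with directions close to its normal.

All injections can be made within one scan, and they need not be instantaneous. Suppose that \eqref{model} has zero initial value and the source $\sum_mI_m(t)1_{B_m}e_\iota$, where the supports of the given functions $I_m\in L^1$ begin at times $0\le t_1<\dots<t_M<t_0$. If the data for $p$ and $\tilde p$ agree, Titchmarsh's convolution theorem shows that the responses to $B_1$ agree for small times. By analyticity they agree for all times. We can then subtract them and continue with $B_2$.

\section{Analysis of the Inverse Problem}

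\subsection{Moments Determined by Several Views}

The following identity is a spatial form of the Hermite--Genocchi formula for divided differences.

\begin{lemma}\label{moments}
Let $\theta_1,\dots,\theta_{j+1}$ be pairwise non-parallel directions in an open half-space. Let $\mu$ be the image of the uniform probability measure on the standard simplex under $t\mapsto\sum t_l\theta_l$. If $U\in C_c^\infty(\R^3)$ and $K_{\theta_l}U=0$ for all $l$, then
\[
\int\!\!\int_\R s^j\,U(x+s\theta)\,ds\,d\mu(\theta)=0\qquad\text{for all }x .
\]
\end{lemma}
\begin{proof}
We have $U=\theta_1\cdot\nabla U_1$ with $U_1\in C_c^\infty$. For $l>1$, the function $K_{\theta_l}U_1$ has compact support and a vanishing directional derivative, so it is zero. By induction, $U=\prod_l(\theta_l\cdot\nabla)\,U_{j+1}$ with $U_{j+1}\in C_c^\infty$. Therefore
\[
\int_{\R_+^{j+1}}U\Big(x\pm\sum_lt_l\theta_l\Big)dt=(\mp1)^{j+1}U_{j+1}(x).
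\]
Introduce $|s|=\sum t_l$ as a radial variable. The parts $s>0$ and $s<0$ of the asserted integral are then the same multiple of $(-1)^{j+1}U_{j+1}(x)$ and $(-1)^jU_{j+1}(x)$, and they cancel.
\end{proof}

\subsection{The Symbol of an Experiment}

Fix a point $x$ at which the boluses are regular, and evaluate the $D_i$ there. Let $n_m=\nabla T_m(x)$, and let $\nu\in\R^3$ be a further vector, which will be the gradient of a weight. We assume that $\theta_l\cdot n_m>0$ and $\nu\cdot n_m>0$ for all $l,m$. The dot product is extended bilinearly to $\C^3$.

For a frequency $\rho=\ii\xi+\lambda\nu\ne0$, with $\xi\in\R^3$ and $\lambda\ge0$, and for $\eta\in\C^3$, put
\[
\zeta=\rho-\eta,\qquad\sigma^2=D_1\,\eta\cdot\eta,\qquad\pi_i=\sigma^2-D_i\,\zeta\cdot\zeta .
\]
On the line $\C n_m$ this is consistent with writing $\eta=\sigma n_m$. Note that $\pi_1=D_1(2\rho\cdot\eta-\rho\cdot\rho)$ is affine in $\eta$. For a constant vector $q=(\alpha_i,b_i,\kappa_i)_i\in\C^{15}$ we define
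\begin{equation}\label{symbol}
F_q(\eta)=\sum_{i=1}^3\sigma^{2-2i}\Big(\frac{G_i}{\pi_i}+\frac{\kappa_i}{\pi_{i+1}}\Big),\qquad
G_i=\zeta\cdot(b_i-\alpha_i\eta)-\kappa_i .
\end{equation}
Let $\mathcal U$ be $\C^{15}$ in (P1), the subspace $b_1=b_2=b_3=0$ in (P2), and the $\kappa_1$-axis in (P3).

\begin{defi}
The \emph{admissible forms} at $\rho$ are the following linear forms in $q$:
\begin{itemize}
\item[(i)] $F_q(\sigma n_m)$ at $\sigma=\theta_l\cdot\rho/\theta_l\cdot n_m$, provided that $\sigma\pi_1\pi_2\pi_3\ne0$ there;
\item[(ii)] $\partial_\sigma^jF_q(\sigma n_m)$ at $\sigma=\sigma_0$ for $0\le j<N$, provided that $\rho=\sigma_0n_m$.
\end{itemize}
The experiment is \emph{elliptic at $(x,\nu)$} if, for every frequency $\rho$, the admissible forms have no common zero in $\mathcal U\setminus\{0\}$.
\end{defi}

In case (ii) we have $\zeta=0$ and $\pi_i=\sigma_0^2\neq0$, so these forms are well defined.

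\begin{lemma}\label{algebra}
\begin{itemize}
\item[(a)] Let $N=4$, with no three directions coplanar, and let $\nu=n_1$. Every neighbourhood of $n_1$ in the sphere $\{D_1|n|^2=1\}$ contains finitely many vectors $n_2,\dots,n_M$ for which the forms {\rm(i)} alone give ellipticity in {\rm(P1)}.
\item[(b)] Let $N=19$, with directions in general position. Ellipticity holds in {\rm(P1)} if $n_1,n_2,n_3$ are independent and $\nu$ is their mean. In {\rm(P2)} and {\rm(P3)} it holds with one bolus.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be either a line $\C n_m$, or a plane $\{\eta:\theta_l\cdot\zeta=0\}$ with $\theta_l\cdot\rho\ne0$. Call $\mathcal E$ exceptional if it is a line and $\rho\cdot\rho=0$. We first show that $F_q\equiv0$ on $\mathcal E$ implies
\begin{equation}\label{split}
G_1=0,\qquad G_2+\sigma^2\kappa_1=0,\qquad\pi_1(G_3+\sigma^2\kappa_2)+\kappa_3\pi_3=0\qquad\text{on }\mathcal E,
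\end{equation}
and moreover
\begin{equation}\label{kthree}
\kappa_3=0\quad\text{if $\mathcal E$ is not exceptional and $\pi_1$ is not constant on $\mathcal E$}.
\end{equation}
We start from
\begin{equation}\label{fractions}
\sigma^4F_q=\frac{\sigma^4G_1+\kappa_3}{\pi_1}+\frac{\sigma^2(G_2+\sigma^2\kappa_1)}{\pi_2}+\frac{G_3+\sigma^2\kappa_2}{\pi_3}.
\end{equation}

If $\mathcal E$ is not exceptional, the quadratics $\sigma^2$ and $\zeta\cdot\zeta$ are coprime on $\mathcal E$. On a line this follows from $\rho\cdot\rho\ne0$. On a plane, $\zeta\cdot\zeta$ splits into linear factors, while $\eta\cdot\eta$ is irreducible because $\theta_l\cdot\eta$ is a nonzero constant. As the $D_i$ are distinct, $\sigma^2,\pi_1,\pi_2,\pi_3$ are pairwise coprime, and $\pi_2,\pi_3$ have degree exactly two. By \eqref{fractions} there are constants $r_2,r_3$ with
\[
G_2+\sigma^2\kappa_1=r_2\pi_2,\qquad G_3+\sigma^2\kappa_2=r_3\pi_3,\qquad
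\sigma^4G_1+\kappa_3+\pi_1(r_2\sigma^2+r_3)=0 .
\]
Comparing degrees in the last identity gives $G_1=0$, then $r_2=0$, and finally $\kappa_3+r_3\pi_1=0$. This proves \eqref{split} and \eqref{kthree}.

In the exceptional case we have $\lambda>0$ and hence $n_m\cdot\rho\ne0$. Then $\pi_1/\sigma$ is a nonzero constant, and $\pi_2/\sigma$, $\pi_3/\sigma$ are linear with distinct nonzero roots. The same argument, with $\pi_i/\sigma$ in place of $\pi_i$ and with $r_2,r_3$ of degree at most one, gives \eqref{split}.

(a) Fix $\rho$, and suppose that the forms (i) vanish at $q$ for all $n$ near $n_1$. At least two of the directions satisfy $\theta_l\cdot\rho\ne0$. For each of them, the points $(\theta_l\cdot\rho)\,n/(\theta_l\cdot n)$ are Zariski dense in the corresponding plane, so $F_q\equiv0$ on both planes. The polynomial $\pi_1$ is constant on such a plane only if $\rho\in\C\theta_l$, which cannot hold for both. Hence $\kappa_3=0$. Since
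\[
G_i=\alpha_i\,\zeta\cdot\zeta+\zeta\cdot(b_i-\alpha_i\rho)-\kappa_i ,
\]
the vanishing of $G_i$ on both planes means that $q_i=0$. Thus \eqref{split} gives $q_1=0$, $q_2=0$ and $q_3=0$ in turn.

So fifteen of these forms are independent at $\rho$. They remain admissible and independent near $\rho$. Each coefficient of such a form is homogeneous in $\rho$, with a degree that depends only on the component of $q$. Compactness of the half-sphere $\{|\xi|^2+\lambda^2=1,\ \lambda\ge0\}$ completes the proof of (a).

(b) Let all admissible forms vanish at $q\in\mathcal U$, and let $n=n_m$. On $\C n$ the polynomial $\sigma^4\pi_1\pi_2\pi_3F_q$ has degree at most $10$. We claim that it is zero. If $\rho\in\C n$, this follows from the forms (ii).

Otherwise put $\sigma_l=\theta_l\cdot\rho/\theta_l\cdot n$. If $\sigma_l=\sigma_{l'}$, then $\rho-\sigma_ln$ is a nonzero multiple of $\theta_l\times\theta_{l'}$. Hence no three of the $\sigma_l$ coincide. At most two pairs coincide, since the corresponding cross products lie in the span of $\rho$ and $n$. So there are at least $17$ distinct values. At most $6$ of them are roots of the nonzero polynomial $\sigma\pi_1\pi_2\pi_3$. The other $11$ prove the claim.

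Thus \eqref{split} holds on each line $\C n$, where
\[
G_i=\alpha_i|n|^2\sigma^2-(n\cdot b_i+\alpha_i\,n\cdot\rho)\,\sigma+\rho\cdot b_i-\kappa_i .
\]
If $G_i$ vanishes on all these lines, then $q_i=0$, because either there are three independent $n$ or $b_i=0$. Hence $q_1=q_2=0$ and $\pi_1G_3+\kappa_3\pi_3=0$. It remains to show that $\kappa_3=0$.

As $\sigma\to0$ we have $\pi_3/\pi_1\to D_3/D_1$. Therefore
\[
\rho\cdot b_3=\kappa':=(1-D_3/D_1)\,\kappa_3 ,
\]
which settles (P2) and (P3). In (P1) with $\rho\cdot\rho\ne0$, we apply \eqref{kthree} to a line with $n_m\cdot\rho\ne0$.

Finally, let $\rho\cdot\rho=0$ in (P1). The coefficients of $\sigma^3$ and $\sigma^2$ in $\pi_1G_3+\kappa_3\pi_3=0$ give $\alpha_3=0$ and
\begin{equation}\label{null}
2(n_m\cdot\rho)(n_m\cdot b_3)=\kappa'|n_m|^2,\qquad m=1,2,3.
\end{equation}
Suppose that $\kappa'\ne0$. After a rotation and a rescaling we may assume that $\kappa'=1$, $\rho=(1,\ii,0)$ and $\nu\in\R(1,0,0)$. From $\rho\cdot b_3=1$ we get $2b_3=\bar\rho+(0,0,c)+c'\rho$ with $c,c'\in\C$. Then \eqref{null} says that the three numbers $\vartheta_m=(n_m)_3/(n_m\cdot\rho)$ solve $\vartheta^2=c\vartheta+c'$, so two of them are equal. If their common value is nonzero, the two vectors $n_m$ are parallel. If it is zero, their span contains $\nu$. Both alternatives contradict the hypotheses.
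\end{proof}

\subsection{Uniqueness at a Point of First Contact}

We use the standard pseudodifferential calculus with a large parameter $\lambda\ge1$ (cf.\ \cite{LLR}). Symbol orders are counted in powers of $\langle\xi\rangle=(|\xi|^2+\lambda^2)^{1/2}$, and we write $\|g\|_r=\|\langle\xi\rangle^r\hat g\|_{L^2}$. The only fact needed is that a square system whose principal symbol is invertible on an open conic set has a parametrix there, with an error of order $-\infty$.

\begin{prop}\label{contact}
Let $\mathcal Q\Subset\Omega$ be open and convex, let the boluses be regular on $\overline{\mathcal Q}$, and let the directions be pairwise non-parallel. Let $\varphi\in C^\infty(\overline{\mathcal Q})$ and $\gamma>0$ satisfy, for all $l,m$,
\begin{equation}\label{weight}
\theta_l\cdot\nabla T_m\ge\gamma,\qquad|\nabla T_m-\nabla\varphi|<\frac{\gamma}{3\Lambda}\qquad\text{on }\overline{\mathcal Q}.
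\end{equation}
Let $\tilde p$ be a competitor with the same data as $p$, and put $S=\supp(p-\tilde p)$. Suppose that $x_*$ minimizes $\varphi$ on $S\cap\mathcal Q$, and that $T_m>T_m(x_*)$ on $S\setminus\mathcal Q$ for every $m$. Then the experiment is not elliptic at $(x_*,\nabla\varphi(x_*))$.
\end{prop}

\begin{proof}
Assume that it is elliptic, and put $\nu=\nabla\varphi(x_*)$. We replace $\varphi$ by $\varphi-\varphi(x_*)+c_0|x-x_*|^2$, with $c_0>0$ so small that \eqref{weight} persists. Then $\varphi\ge c_0|x-x_*|^2$ on $S\cap\mathcal Q$. Since $\nu\ne0$, the point $x_*$ is a limit of points outside $S$. Hence $\tilde p(x_*)=p(x_*)$.

\medskip\noindent\emph{Step 1: Supports.}
Fix a bolus, omit the index $m$, and let $\theta$ lie in the convex hull of the directions. For $x$ in a small ball around $x_*$ and $s\in\R$, we use $(x,s)$ as coordinates of the space-time point
\[
(x+s\theta,\ T(x)).
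\]
This is possible because $\theta\cdot\nabla T\ge\gamma$. In these coordinates the front is $\{s=0\}$, and the view in direction $\theta$ is integration in $s$. We introduce the space-time functions $z_i=q_i\,h_{\ell_i}(\tau-T)$.

Let $(x,s)$ belong to the support of $v$, $f$ or $z$. By finite speed of propagation there is $x'\in S$ with
\[
|x+s\theta-x'|\le\sqrt{d_{\max}}\,\Delta,\qquad\Delta:=T(x)-T(x')\ge0 .
\]
If the ball is small, the hypothesis on $S\setminus\mathcal Q$ forces $x'\in\mathcal Q$. Then $\Delta=\bar n\cdot(x-x')$, where $\bar n$ is the mean of $\nabla T$ over the segment from $x'$ to $x$. Since $\gamma\le\theta\cdot\bar n\le|\bar n|\le d_{\min}^{-1/2}$, we obtain
\[
|s|\le(1+\Lambda)\Delta/\gamma,\qquad|x-x'|\le3\Lambda\Delta/\gamma .
\]
Now \eqref{weight} gives $\varphi(x)\ge\varphi(x')+c_1\Delta$ with $c_1>0$. As $\Delta$ is bounded, there is $c_2>0$, independent of $\theta$, such that
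\begin{equation}\label{support}
\varphi(x)\ge c_2\big(|x-x_*|^2+s^2\big)\qquad\text{on }\supp v\cup\supp z .
\end{equation}
For $f$ and $z$ we may take $x'=x+s\theta$, so that
\begin{equation}\label{monotone}
\varphi(x)\ge\varphi(x+s\theta)\qquad\text{on }\supp f\cup\supp z .
\end{equation}

\medskip\noindent\emph{Step 2: Test functions.}
By Lemma \ref{front},
\[
\alpha_i\nabla w_i=(\nabla a_i-a_i\nabla T\,\partial_\tau)\big(\alpha_ih_{\ell_i}(\tau-T)\big).
\]
Hence, near $(x_*,0)$, equation \eqref{diff} can be written as a system of differential equations with smooth coefficients,
\begin{equation}\label{system}
Pv=\mathcal Fz,\qquad Jz=\frac{q(x)\,\delta(s)}{\theta\cdot\nabla T(x)},\qquad J=\operatorname{diag}\big(\partial_\tau^{\ell_i+1}\big).
\end{equation}
The columns of $\mathcal F$ belonging to $\alpha_i$, $b_i$, $\kappa_i$ have orders $2$, $1$, $0$. With $(\nabla,\partial_\tau)$ replaced by $(\zeta,\sigma)$, their principal symbols are
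\[
-a_i\sigma(\zeta\cdot\nabla T)\,e_i,\qquad a_i\,e_i\zeta^{\mathsf T},\qquad a_i(e_{i+1}-e_i).
\]

Let $\psi=\exp(-\ii\xi\cdot x-\ii\omega s-\lambda\varphi(x))$, $n=\nabla T(x_*)$ and $\rho=\ii\xi+\lambda\nu$. At $(x_*,0)$, the covector $-d\psi/\psi$ has the components
\begin{equation}\label{lift}
\zeta=\rho-\sigma n,\qquad\sigma=\frac{\theta\cdot\rho-\ii\omega}{\theta\cdot n}
\end{equation}
in the original space-time coordinates.

Fix $(\xi_0,\lambda_0)$ on the unit half-sphere and an admissible form at this frequency. For type (i), let $j=0$ and let $\mu$ be the point mass at $\theta_l$. For type (ii), let $\mu$ be the measure of Lemma \ref{moments} for $j+1$ of the directions. In both cases $\sigma\pi_1\pi_2\pi_3\ne0$ at $(\xi,\omega,\lambda)=(\xi_0,0,\lambda_0)$, for every $\theta\in\supp\mu$. Since $\tilde D_i(x_*)=D_i(x_*)$, the principal symbols of $P$ and $J$ are invertible for $(x,s)$ in a neighbourhood $\mathcal N$ of $(x_*,0)$ and $(\xi,\omega,\lambda)$ in a cone around that point. These sets can be chosen independently of $\theta\in\supp\mu$.

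On these sets, recursive division by the principal symbols and asymptotic summation give classical symbols $E$ and $H$, smooth in $\theta$, with
\[
P^t(\psi E)=\psi\,(1,1,1),\qquad J^t(\psi H)=\mathcal F^t(\psi E)
\]
up to $\psi$ times symbols of order $-\infty$. Transposes and integrals refer to $dx\,ds$. Thus, for all $W,Z$ with compact support in $\mathcal N$,
\begin{equation}\label{green}
\int\psi\,(W_1+W_2+W_3)=\int\psi\,\Big(E\cdot(PW-\mathcal FZ)+H\cdot JZ+E_\infty\cdot(W,Z)\Big),
\end{equation}
where $E_\infty$ has order $-\infty$.

The symbol $E$ has order $-2$. The entries of $H$ belonging to $\alpha_i,b_i,\kappa_i$ have orders $-\ell_i-1$, $-\ell_i-2$, $-\ell_i-3$. Comparison with \eqref{symbol} shows that the principal part of $H$ at $(x_*,0)$ is the linear form
\[
q^0\longmapsto\sigma^{-\ell_1-1}F_{aq^0}(\sigma n),\qquad(aq^0)_i=a_i(x_*,T(x_*))\,q_i^0 .
\]
We define the row symbol
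\[
A(x,\xi,\lambda)=\int\frac{(\ii\partial_\omega)^jH\,|_{s=0,\ \omega=0}}{\theta\cdot\nabla T(x)}\,d\mu(\theta).
\]
By \eqref{lift} we have $\ii\partial_\omega=(\theta\cdot n)^{-1}\partial_\sigma$. So the principal part of $A$ at $(x_*,\xi_0,\lambda_0)$ is a positive multiple of $q^0\mapsto\partial_\sigma^j\big(\sigma^{-\ell_1-1}F_{aq^0}(\sigma n)\big)$.

In (P1) and (P2) the ratios $a_i/a_1$ are nonzero and, by \eqref{ratios}, the same for all boluses. In (P3) we substitute $\kappa_2=\varkappa\kappa_1$, which changes the $\kappa_1$-entry of $A$ only by a term of lower order. By ellipticity we can therefore select $\dim\mathcal U$ of the rows $A$ whose principal parts form an invertible matrix. This matrix remains invertible for $x$ near $x_*$ and $(\xi,\lambda)$ in a cone around $(\xi_0,\lambda_0)$. The order of each entry is the sum of a row order and a column order, so multiplication by powers of $\langle D\rangle$ reduces it to an elliptic system of order zero.

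We fix finitely many of these systems such that slightly smaller cones still cover the half-sphere.

\medskip\noindent\emph{Step 3: Use of the data.}
Let $\chi=\chi_1(x)\chi_2(s)$ be a smooth cutoff that equals $1$ near $(x_*,0)$ and has sufficiently small support. Put
\[
W=\chi v,\qquad Z=\chi z,\qquad g=e^{-\lambda\varphi}\chi_1q .
\]
By \eqref{system},
\[
PW-\mathcal FZ=[P,\chi]v-[\mathcal F,\chi]z,\qquad
JZ=\frac{\chi_1q\,\delta(s)}{\theta\cdot\nabla T}+[J,\chi]z .
\]
The commutator terms lie in $L^2$, since $v\in H^1$ and $z_i\in H^{\ell_i}$ locally. By \eqref{support} they are supported in $\{\varphi\ge\epsilon\}$ for some $\epsilon>0$.

We apply $(\ii\partial_\omega)^j$ to \eqref{green}, set $\omega=0$, and integrate against $\mu$. The left-hand side becomes the Fourier transform of
\[
e^{-\lambda\varphi(x)}\chi_1(x)\int\!\!\int s^j\chi_2(s)\,U(x+s\theta,T(x))\,ds\,d\mu(\theta).
\]
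For $x$ near $x_*$, \eqref{support} allows us to omit $\chi_2$. The double integral then vanishes almost everywhere, by Lemma \ref{transfer} and by Lemma \ref{moments} applied to space-time mollifications of $U$. On the rest of its support we have $\varphi\ge\epsilon$, after decreasing $\epsilon$. Hence, on the cone belonging to $A$ and for every $R$,
\begin{equation}\label{rows}
\Big|\int e^{-\ii\xi\cdot x}A(x,\xi,\lambda)\cdot g(x)\,dx\Big|
\le C_R\langle\xi\rangle^{-R}\sup_\theta\|e^{-\lambda\varphi}(W,Z)\|_{L^2}+Ce^{-\epsilon\lambda}.
\end{equation}

\medskip\noindent\emph{Step 4: The remainder.}
As a function on space-time, $\varphi(x)$ has at $(x_*,0)$ the differential \eqref{lift} with $\rho=\nu$ and $\omega=0$. By \eqref{weight} it satisfies $|\sigma-1|<1/(3\Lambda)$ and
\[
\sqrt{d_{\max}}\,|\zeta|\le\sqrt{d_{\max}}\,\big(|\nu-n|+|\sigma-1||n|\big)<\tfrac23<\sigma .
\]
So this differential is timelike for $P$ on $\supp\chi$. Multiplying $(PW)_i$ by $e^{-2\lambda\varphi}\partial_\tau W_i$ and integrating by parts gives the usual weighted energy estimate. In particular, for large $\lambda$,
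\[
\|e^{-\lambda\varphi}W\|_{L^2}\le C\|e^{-\lambda\varphi}PW\|_{L^2}\le C\|e^{-\lambda\varphi}\chi f\|_{L^2}+Ce^{-\epsilon\lambda}.
\]
On $\supp\chi$ we have $|f|+|z|\le C(|q|+|\nabla q|)(x+s\theta)$. We may also assume that $\varphi\ge\epsilon$ on the part of $S\cap\mathcal Q$ where $\chi_1\neq1$. With \eqref{monotone} we obtain
\begin{equation}\label{energy}
\|e^{-\lambda\varphi}(W,Z)\|_{L^2}\le C\|g\|_1+Ce^{-\epsilon\lambda}.
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
Since $q$ is smooth and $\varphi\ge0$ on $\supp g$, integration by parts also bounds the left-hand side of \eqref{rows} by $C_R\lambda^{2R}\langle\xi\rangle^{-2R}$. Moreover,
\[
\min\big(e^{-\epsilon\lambda},\ \lambda^{2R}\langle\xi\rangle^{-2R}\big)\le C_R\,e^{-\epsilon\lambda/3}\langle\xi\rangle^{-R}.
\]
Combining this with \eqref{rows} and \eqref{energy}, we find for every $R$
\[
\Big|\int e^{-\ii\xi\cdot x}A\cdot g\,dx\Big|\le C_R\langle\xi\rangle^{-R}\big(\|g\|_1+e^{-\epsilon\lambda/3}\big).
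\]
The integral is the Fourier transform of the pseudodifferential operator with right symbol $A$, applied to $g$. We apply the parametrices of the systems chosen in Step 2 and sum over the cones. This yields
\[
\lambda\|g\|_1\le\|g\|_2\le C\big(\|g\|_1+e^{-\epsilon\lambda/3}\big).
\]
For large $\lambda$ we conclude that $\|e^{-\lambda\varphi}\chi_1q\|_{L^2}\le Ce^{-\epsilon\lambda/3}$. Letting $\lambda\to\infty$ shows that $\chi_1q=0$ on $\{\varphi<\epsilon/3\}$. Thus $q$ vanishes near $x_*$, which contradicts $x_*\in S$.
\end{proof}

\subsection{Global Uniqueness}

\begin{proof}[Proof of Theorem \ref{three}]
Let $\varphi$ be the mean of the arrival functions. Then \eqref{geom} implies \eqref{weight}. Suppose that a competitor $\tilde p\ne p$ has the same data. Its set $S\subset\mathcal O$ is compact and nonempty, so $\varphi$ attains its minimum on $S$ at some point $x_*$. By Lemma \ref{algebra}(b) the experiment is elliptic at $(x_*,\nabla\varphi(x_*))$. This contradicts Proposition \ref{contact}.
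\end{proof}

\begin{proof}[Proof of Theorem \ref{six}]
The nonempty compact subsets of $\mathcal O$ form a compact space in the Hausdorff metric. It therefore suffices to prove the following for each such set $S_0$: there are a neighbourhood of $S_0$ and a number $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, no competitor with the same data has $S=\supp(p-\tilde p)$ in this neighbourhood.

Take a shortest path from $S_0$ to $\partial\mathcal O'$. It lies in $\overline{\mathcal O'}$, so it is a geodesic. Let $x_0\in S_0$ be its initial point, and let $y_1\in\mathcal O'\setminus\mathcal O$ be one of its interior points. The geodesic minimizes beyond $y_1$. Hence $x_0$ is the only point of $S_0$ nearest to $y_1$, the shortest path between them is unique, and they are not conjugate. Consequently $\dist(x,y)$ is smooth near $(x_0,y_1)$, and small balls around such $y$ are regular at such $x$. Also, $y\mapsto\nabla_x\dist(x_0,y)$ maps neighbourhoods of $y_1$ onto neighbourhoods of $n_1=\nabla_x\dist(x_0,y_1)$ in the sphere.

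At most two of the six directions are orthogonal to $n_1$. We keep four of the others and choose their signs so that $\theta_l\cdot n_1\ge2\gamma>0$. We then choose a small ball $\mathcal Q$ around $x_0$, and afterwards a small neighbourhood $Y\subset\mathcal O'\setminus\mathcal O$ of $y_1$, such that:
\begin{itemize}
\item for all $y,y'\in Y$, the inequalities \eqref{weight} hold with $\dist(\cdot,y)$ and $\dist(\cdot,y')$ in place of $T_m$ and $\varphi$;
\item for all $y\in Y$, we have $\dist(\cdot,y)>\dist(x_0,y)$ on $S_0\setminus\mathcal Q$.
\end{itemize}
By Lemma \ref{algebra}(a) there are $y_2,\dots,y_M\in Y$ such that small balls around $y_1,\dots,y_M$ give an experiment that is elliptic at $(x_0,n_1)$ through forms of type (i). By compactness of the half-sphere, this property survives small changes of the point, of $\nu$ and of the $n_m$.

Now let $S$ be close to $S_0$, and let $\varepsilon$ be small. The given family contains boluses with centres $y_m'$ close to $y_m$. Their arrival functions $T_m$ differ from $\dist(\cdot,y_m')$ by constants. Let $\varphi=T_1$, and let $x_*$ minimize $T_1$ on $S$. Then $x_*$ is close to $x_0$, because $x_0$ was the unique minimizer. Hence all hypotheses of Proposition \ref{contact} hold for these boluses and four directions, and this experiment is elliptic at $(x_*,\nabla\varphi(x_*))$. This is the required contradiction.
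\end{proof}

\section{Examples}

\subsection{Example 1: Kinetics without Flow}

In a voxelwise model with a global input function, the activity has the form $u(x,t)=\Psi(k(x),t)$. No finite set of views determines $k$ in such a model, however many inputs are used. This follows from the classical switching construction of discrete tomography (cf.\ \cite{Lorentz}).

Let $x_0$ be an interior point of $\mathcal O$. Choose small numbers $s_l$ such that the points $x_I=x_0+\sum_{l\in I}s_l\theta_l$, for $I\subset\{1,\dots,N\}$, are distinct. With a constant $k^*$ and a smooth bump $\phi$ of very small support, put
\[
k=k^*+\sum_{|I|\text{ even}}\phi(\cdot-x_I),\qquad
\tilde k=k^*+\sum_{|I|\text{ odd}}\phi(\cdot-x_I).
\]
Adding or removing the index $l$ changes the parity of $I$ and moves $x_I$ along $\theta_l$. Hence $K_{\theta_l}u=K_{\theta_l}\tilde u$ for all $l$, $t$ and $\Psi$.

\subsection{Example 2: Invisible Velocities and Rates}

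Let $D_i$ and $k_i$ be constant, and let $V_i=0$ and $\beta_i=0$. Suppose first that $\Omega$, $\mathcal O$ and all boluses are balls centred on the $x_3$-axis. Let $\tilde V_i=\phi(x)(-x_2,x_1,0)$, where $\phi$ is axially symmetric and supported in $\mathcal O$. The $C_i$ are axially symmetric, so $\nabla\cdot(\tilde V_iC_i)=0$ and $\tilde u=u$. Thus one bolus does not determine the velocities in general, even from all views, and the independence assumption in Theorem \ref{three}(a) cannot be dropped.

Next let $\Omega=\Omega'\times(0,1)$, $\theta=(0,0,1)$ and $\tilde V_i=\phi\,\theta$, with any $\phi$ supported in $\mathcal O$. Integration of \eqref{model} in $x_3$ gives a closed system on $\Omega'$ that does not contain $\phi$. So a single view does not suffice in (P1) for any number of boluses.

Finally, if $D_i$, $V_i$ and $\beta_i$ do not depend on $i$, then $u$ solves a scalar equation in which the exchange rates do not appear. Some difference between the compartments is therefore necessary.

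\section{Conclusion}

We have shown that finitely many fixed views of one dynamic scan, with finitely many injections, identify all parameters of the flow model of \cite{RBE} inside an organ. In this regime neither frame-by-frame reconstruction nor a voxelwise kinetic model gives uniqueness.

The results concern exact data and smooth coefficients that are known outside the organ. We prove no stability estimate, and the passage to the wave system in Lemma \ref{transfer} is severely ill-posed. Vanishing rates of the true parameter are covered only in (P3). Coinciding diffusivities, which occur in the numerical tests of \cite{RBE}, are not covered. It also remains open how far the numbers six and nineteen can be reduced.

\section*{Appendix}
\noindent\textbf{Proof of Lemma \ref{front}}

\medskip
For $\tau>0$, the function $w^\flat=\partial_\tau^4w$ solves $(\partial_\tau^2-L)w^\flat=0$ with Cauchy data $(1_Be_\iota,0)$. We approximate it by progressing waves.

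Let $y_1\in\partial B$ be the initial point of the shortest path to $x_1$. Let $T^i$ be the signed distance to $\partial B$ in the metric $D_i^{-1}|dx|^2$, negative in $B$. Then $T^1$ is smooth near the whole path and equals $T$ outside $B$. The functions $T^2,T^3$ are smooth near $y_1$ and exceed $T^1$ outside $\overline B$. On these neighbourhoods we make the ansatz
\[
\sum_{i=1}^3\sum_{j\ge0}a^{i,j}(x)\Big(h_j(\tau-T^i)+h_j(-\tau-T^i)\Big),\qquad a^{i,j}(x)\in\R^3 .
\]
It is even in $\tau$. It solves the equation formally if, for each component $l$,
\begin{equation}\tag{A.1}\label{recursion}
\Big(1-\frac{D_l}{D_i}\Big)a_l^{i,j}
+\Big(2D_l\nabla T^i\cdot\nabla+\nabla\cdot(D_l\nabla T^i)+V_l\cdot\nabla T^i\Big)a_l^{i,j-1}=(La^{i,j-2})_l ,
\end{equation}
where coefficients with negative $j$ are zero. For $l\ne i$, this determines $a_l^{i,j}$ from earlier coefficients. For $l=i$, with $j+1$ in place of $j$, it is a linear ODE for $a_i^{i,j}$ along the rays, whose initial value on $\partial B$ is free.

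At $\tau=0$ the ansatz vanishes outside $B$. Inside $B$ we expand it in the Euclidean distance $\varrho$ to $\partial B$. The coefficient of $\varrho^j/j!$ in component $l$ is $2\sum_iD_i^{-j/2}a_l^{i,j}$, plus terms involving $a_l^{i,j'}$ with $j'<j$. So the free values can be chosen recursively to match $e_\iota$ to infinite order.

Let $[i,l]\in\{0,1,2\}$ be the number of exchange steps from $i$ to $l$. Induction on $j$ shows that $a_l^{i,j}=0$ for $j<j_{il}:=2[\iota,i]+2[i,l]$. Put
\[
c_{il}=2D_i^{-j_{il}/2}a_l^{i,j_{il}} .
\]
Then \eqref{recursion} gives
\begin{equation}\tag{A.2}\label{leading}
c_{il}=\frac{k_{l-1}\,c_{i,l-1}}{D_i-D_l},\qquad l\ne i .
\end{equation}
On $\partial B$ the matching conditions are $c_{\iota\iota}=1$ and, for $l\neq\iota$, $\sum_{[\iota,i]\le[\iota,l]}c_{il}=0$. Solving them, we find that $c_{ii}$ takes on $\partial B$ the values
\[
1,\qquad\frac{k_\iota}{D_{\iota+1}-D_\iota},\qquad
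\frac{k_\iota k_{\iota+1}}{(D_{\iota+2}-D_\iota)(D_{\iota+2}-D_{\iota+1})}
\]
for $i=\iota,\iota+1,\iota+2$, respectively. Under either hypothesis of the lemma, $c_{11}\ne0$ on $\partial B$. Its transport equation is homogeneous, so $c_{11}\ne0$ along the whole path.

We now sum the series by Borel's lemma, and we cut off the three phases outside the neighbourhoods on which they are defined. The difference between $w^\flat$ and this approximation has a source and Cauchy data that are supported away from $\partial\Omega$. They are smooth except on a closed subset of $\{\tau\ge T(x)\}$ that avoids the ray $\{(x,T(x)):x\text{ on the path}\}$. Since the shortest path is unique, we have $\tau+\dist(x,x_1)>T(x_1)$ on this subset. By finite speed of propagation, the singular parts do not affect a neighbourhood of $(x_1,T(x_1))$. The smooth parts produce a solution that is smooth in the interior, by differentiation in $\tau$ and elliptic regularity.

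Thus the difference is smooth near $(x_1,T(x_1))$. It vanishes for $\tau<T(x)$, so it is flat at the front. Integrating four times in $\tau$, we see that $w$ is smooth up to the front from above, with Taylor series $\sum_ja^{1,j}h_{j+4}(\tau-T)$. Taylor's formula gives the asserted representation with $\ell_1=4+2[\iota,1]$, and \eqref{leading} with $i=1$ gives \eqref{ratios}. \qed

\end{document}
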